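# A Tight $\sqrt n/\epsilon^3$ Query Bound for Score-Weighted Learning of Long Prompts from Generic Starts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box prompt learning often trains a distribution over $n$ tokens by policy gradient. The discrete-continuous method ZO-PoG was reported to reach an $\epsilon$-stationary point in $O(\sqrt n/\epsilon^3)$ queries. This paper asks whether better baselines, step sizes, batch sizes or loss shaping can improve that rate. We fix the vocabulary and temperature, and extend ZO-PoG's parameterization smoothly outside a fixed interval. We prove that every method that adds freshly sampled scores, with weights chosen from the past and the current losses, needs $\Omega(\sqrt n/\epsilon^3)$ queries. The bound holds for $C\epsilon^{-2}\le n\le e^{c/\epsilon^2}$, from generic non-uniform starts, within a region that excludes collapse to a single prompt. We also show that ZO-PoG attains the bound up to a constant. This requires a new proof, because the published one uses a variance bound that is too small by a factor of the batch size. Finally, an example shows that the published guarantee fails when $\log(1/\epsilon)\ll n\ll\epsilon^{-2}$.

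## 1 INTRODUCTION

When a language model is available only through forward passes, the cost of adapting it is the number of queries. A common approach keeps an independent categorical distribution for each of $n$ prompt positions and trains these distributions by policy gradient (Diao et al., 2022). ZO-PoG (Zhang et al., 2025) alternates such a step with a zeroth-order step on a continuous prompt. Its authors state a query complexity of $O(\sqrt n/\epsilon^3)$.

However, this rate is much better than standard theory predicts. An estimate from $I$ sampled prompts has variance of order $n/I$, which leads to $O(n/\epsilon^4)$ queries. The faster rate was derived from a variance bound of order $n/I^2$, and that bound is false (Proposition 1).

This leaves a basic question: what is the true complexity of this kind of update, and how much can any tuning gain? We find that for long prompts it is set by a bias. Mean-zero noise in the parameters shifts the token probabilities, because the parameterization is curved. Each shift is of second order, but a loss can combine $n$ of them coherently.

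Our contributions, all for a fixed vocabulary and temperature, are the following.

- **A lower bound.** Every score-weighting method needs $\Omega(\sqrt n/\epsilon^3)$ queries to find an $\epsilon$-stationary point without leaving a ball of radius $\rho\sqrt n$, where $\rho$ is a constant. This holds for generic starts and $C\epsilon^{-2}\le n\le e^{c/\epsilon^2}$, even with exact loss values (Theorem 1).
- **A matching upper bound.** ZO-PoG attains this bound with no logarithmic loss, saving a factor $\sqrt n/\epsilon$ over the standard analysis (Theorem 2, Corollary 1). Both bounds use the smooth extension of Section 3.1.
- **A counterexample for short prompts.** With its published tuning, ZO-PoG misses its stated accuracy when $\log(1/\epsilon)\ll n\ll\epsilon^{-2}$ (Theorem 3).

## 2 RELATED WORK

**Sample Complexity of Policy Gradient.** REINFORCE (Williams, 1992) reaches stationarity in $O(\nu^2/\epsilon^4)$ samples, where $\nu^2$ is the variance of one sample (Yuan et al., 2022). Matching lower bounds are known for SGD (Drori & Shamir, 2020) and for general stochastic oracles (Arjevani et al., 2023). The closest work on lower bounds is Paczolay et al. (2026). They prove $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ bounds in models that hide actions and let the reward depend on the parameter. Our lower bound uses a fixed deterministic loss and the Gumbel-Softmax family, and it is tight jointly in $n$ and $\epsilon$.

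**Dependence on Dimension.** Alatur et al. (2024) obtain $\sqrt n$ iteration bounds for $n$-player potential games with exact gradients. Shapiro (2002) and Sudholt & Witt (2016) find learning rates near $1/\sqrt n$ for estimation-of-distribution algorithms, where the obstacle is premature fixation.

We borrow three ideas. Ben Arous et al. (2022) identify a noise-induced drift in summary statistics of high-dimensional SGD. Malladi et al. (2023) charge gradient noise to the trace of the Hessian. Mei et al. (2021) bound the Hessian of a softmax objective by its gradient.

## 3 METHODOLOGY

Section 3.1 states the problem, Section 3.2 defines the class of methods, and Section 3.3 constructs the hard loss.

**Notations.** The vocabulary is $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and a prompt is $\mathbf t\in\mathcal V^n$. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of all entries. The variance of a vector is the sum of its coordinate variances. Constants $c,C>0$ may change between occurrences. They depend only on $N$, $\tau$, $a_\pm$, $\lambda$ and $\psi_0$, defined below.

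### 3.1 PROBLEM FORMULATION

Position $i$ has a parameter $\alpha_i\in\mathbb R^N$. To sample a position with parameter $a$, draw a fresh vector $\gamma$ of independent standard Gumbel variables and set
$$p=\operatorname{softmax}\big((\lambda(a)+\gamma)/\tau\big),\qquad t\sim p,\qquad s=\nabla_a\log p_t .$$
Positions are sampled independently. The *score* of a prompt is $\mathbf s=(s_1,\dots,s_n)$.

ZO-PoG takes $\lambda=\log$ entrywise, and its analysis assumes that the entries stay above a floor. We fix any interval $[a_-,a_+]\subset(0,\infty)$ containing the entries of the start $\alpha^0$. We take $\lambda\in C^\infty(\mathbb R)$ equal to $\log$ on this interval, with $\lambda'>0$ and $\lambda$ affine near $\pm\infty$. A run agrees with the original algorithm until an entry leaves the interval.

Define
$$\pi(a)=\Pr(t=1),\qquad \Sigma(a)=\mathbb E\,ss^\top,\qquad \psi(a)=\tfrac12\operatorname{tr}\big(\Sigma(a)\nabla^2\pi(a)\big).$$
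We use these facts throughout. Every derivative of $\log p_t$ of order at least one is uniformly bounded, and $\mathbb Es=0$. Hence $\pi$, $\Sigma$ and $\psi$ have bounded derivatives. On compact sets, $\partial_1\pi$, $\operatorname{tr}\Sigma$ and all token probabilities are bounded away from zero.

Let $\ell_x(\mathbf t,\mathbf z)$ be the loss on example $x$ with continuous prompt $\mathbf z\in\mathbb R^d$. The objective is $\mathcal L(\alpha,\mathbf z)=\mathbb E_x\mathbb E_\alpha\ell_x(\mathbf t,\mathbf z)$. A *query* evaluates a mini-batch loss at one prompt.

> **Algorithm 1** (Round $r$ of ZO-PoG)
> 1. Draw $B$ independent examples, and let $\ell_S$ be their average loss.
> 2. Sample $I_1\ge2$ prompts from $\alpha^r$, with scores $\mathbf s_k$, losses $y_k=\ell_S(\mathbf t_k,\mathbf z^r)$ and mean loss $\bar y$.
> 3. Set $\alpha^{r+1}=\alpha^r-\eta_\alpha\hat g$, where $\hat g=\frac1{I_1-1}\sum_k(y_k-\bar y)\mathbf s_k$.
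> 4. Let $\hat g_z$ average $I_2$ independent copies of $\frac{\ell_S(\mathbf t,\mathbf z^r+\mu\xi)-\ell_S(\mathbf t,\mathbf z^r-\mu\xi)}{2\mu}\xi$, with $\mathbf t$ sampled from $\alpha^{r+1}$ and $\xi\sim\mathcal N(0,\mathbf I_d)$.
> 5. Set $\mathbf z^{r+1}=\mathbf z^r-\eta_z\hat g_z$.

The lower bound needs only the *discrete problem*. There the loss is a function $f(\mathbf t)\in[0,1]$, observed exactly, and the objective is $F(\alpha)=\mathbb E_\alpha f$.

### 3.2 SCORE-WEIGHTING METHODS

In round $r$, a *score-weighting method* chooses a batch size $I_r\ge1$ from the past. It samples $I_r$ independent prompts from $\alpha^r$, queries them, and sets
$$\alpha^{r+1}=\alpha^r+\sum_{k=1}^{I_r}w_{rk}\,\mathbf s_{rk}.\tag{1}$$
The real weights $w_r=(w_{rk})_k$ may be any function of the earlier rounds, private randomness and the current losses. They may depend on the current samples only through those losses.

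The class contains ZO-PoG on the discrete problem. It also contains REINFORCE with running baselines, standardized advantages or rank-based weights, and step and batch sizes adapted to this information.

A nearly deterministic distribution has a nearly zero gradient for every loss, so stationarity is meaningful only if such collapse is excluded. We use the region
$$\mathcal R=\{\alpha:\|\alpha-\alpha^0\|\le\rho\sqrt n\},$$
which allows a constant root-mean-square displacement per position. By comparison, exact gradient descent reaches an $\epsilon$-stationary point within distance $O(1/\epsilon)$.

### 3.3 A LOSS THAT USES SAMPLING NOISE AS A CLOCK

Let $m=\lfloor n/3\rfloor$, let $b\le m/4$ be an integer of order $\epsilon^{-2}$, and let $J=\lceil\sqrt{m/b}\,\rceil$. Since $(J+1)b\le m$, we can choose the following disjoint sets of positions:

- a *clock* $K$ of size $m$, on which $|\psi(\alpha_i^0)|\ge\psi_0$ (Assumption 2 below);
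- an *idle set* $W$ of size $m$;
- *blocks* $A_0,\dots,A_J$, each of size $b$.

Put $x_i=\mathbf 1\{t_i=1\}$. For $i\in K$, let $x_i'=x_i$ if $\psi(\alpha_i^0)>0$, and $x_i'=1-x_i$ otherwise. The functions $\chi_j(u)=(1-|u-j|)_+$ sum to one on $[0,J]$. Define
$$u(\mathbf t)=\frac1{\sqrt{mb}}\sum_{i\in K}x_i',\qquad \phi(\mathbf t)=\frac14+\frac1{2b}\sum_{j=0}^J\chi_j(u(\mathbf t))\sum_{i\in A_j}x_i\ \in\Big[\frac14,\frac34\Big].\tag{2}$$
The hard loss is drawn once, with independent values $f(\mathbf t)\sim\mathrm{Bernoulli}(\phi(\mathbf t))$.

Informally, the clock $u$ selects a block, and the gradient is of order $1/\sqrt b$ until that block saturates. Saturating it requires $\sum_r\|w_r\|_1\gtrsim b$. With $Q$ queries, this forces $\sum_r\|w_r\|^2\gtrsim b^2/Q$. The resulting noise advances the clock by about $\sqrt{n/b}\cdot b^2/Q$, so a new block is selected first unless $Q\gtrsim\sqrt n\,b^{3/2}$.

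## 4 CONVERGENCE ANALYSIS

We state the assumptions and two preliminary facts, followed by the main results. All proofs are in Appendix A.

**Assumption 1** (Bounded Smooth Loss). *Each $\ell_x$ takes values in $[0,1]$, and $\nabla_{\mathbf z}\ell_x(\mathbf t,\cdot)$ is $1$-Lipschitz.*

**Assumption 2** (Generic Start). *For a constant $\psi_0>0$, at least $n/3$ positions satisfy $|\psi(\alpha_i^0)|\ge\psi_0$.*

**Proposition 1.** *Suppose the loss $y$ takes values in an interval of length $\Delta$. The estimator $\hat g$ with $I$ samples is unbiased, and*
$$\tfrac1I\operatorname{Var}\big((y-\mathbb Ey)\mathbf s\big)\le\operatorname{Var}\hat g\le Cn\Delta^2/I .$$

**Remark 1.** For large $n$ and a $\{0,1\}$-valued loss with mean in $[\frac14,\frac34]$, both sides have order $n/I$ at $\alpha^0$. This contradicts the $1/I^2$ decay in Proposition 1 of Zhang et al. (2025). Step (c) of their proof treats terms that share a sample as uncorrelated.

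**Proposition 2.** *$\psi(a)\ne0$ for almost every $a\in[a_-,a_+]^N$.*

**Remark 2.** Assumption 2 therefore holds for almost every start shared by all positions. It also holds with probability tending to one when the $\alpha_i^0$ are drawn independently from a fixed density. It fails at the uniform start, where $\psi=0$ by symmetry.

**Theorem 1** (Lower Bound). *Under Assumption 2, there are constants $c,C,\rho>0$ with the following property. Let $\epsilon\le1$ and $C\epsilon^{-2}\le n\le e^{c/\epsilon^2}$. For every score-weighting method there is a loss $f:\mathcal V^n\to\{0,1\}$ such that, with probability at least $0.9$,*
$$\|\nabla F(\alpha^r)\|>\epsilon$$
*for every iterate produced within $c\sqrt n/\epsilon^3$ queries and before the first exit from $\mathcal R$.*

**Theorem 2** (Upper Bound). *Under Assumption 1, there is a constant $\eta_0>0$ such that Algorithm 1 with $\eta_\alpha=\eta_z=\eta\le\eta_0$ satisfies*
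$$\frac1T\sum_{r<T}\mathbb E\Big(\|\nabla_\alpha\mathcal L(\alpha^r,\mathbf z^r)\|^2+\|\nabla_{\mathbf z}\mathcal L(\alpha^{r+1},\mathbf z^r)\|^2\Big)\le C\Big(\frac1{\eta T}+\frac n{I_1^2}+\frac1{I_1}+\frac d{I_2}+\frac1B+\mu^2d^3\Big).$$
*For the discrete problem, the last three terms are absent.*

**Corollary 1.** *Let $\epsilon\le1$ and $n\ge C\epsilon^{-2}$, and take $\rho$ from Theorem 1. On every discrete problem, ZO-PoG with $O(\sqrt n/\epsilon^3)$ queries has the following guarantee. With probability at least $0.9$, it stays in $\mathcal R$ and a uniformly chosen iterate satisfies $\|\nabla F\|\le\epsilon$.*

**Remark 3.** In the setting of Theorem 1, the complexity of the class is thus $\Theta(\sqrt n/\epsilon^3)$. With the continuous prompt, Theorem 2 gives $O(\sqrt n/\epsilon^3+d/\epsilon^4)$ queries. For fixed $d$, this recovers the published rate when $n\ge\epsilon^{-2}$. The next result shows that the published tuning needs this restriction.

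**Theorem 3** (Short Prompts). *Let $d=1$ and $\zeta(\mathbf t)=\prod_i(-1)^{x_i}$, and take the single loss*
$$\ell(\mathbf t,z)=\tfrac12+\tfrac14\big(\zeta(\mathbf t)\sin z-\cos z\big).$$
*Fix $\eta_\alpha,\eta_z\in(0,1]$, on which the constants may depend. If $0<\mu\le1$, $I_1=I_2=I\ge C$, $n\ge C\log I$ and $2\le T\le I^2$, then*
$$\frac1T\sum_{r<T}\mathbb E\,|\nabla_z\mathcal L(\alpha^{r+1},z^r)|^2\ge\frac cI .$$
*The same holds for the original algorithm, with $\lambda=\log$ and truncation at a fixed floor.*

**Remark 4.** Theorem 1 of Zhang et al. (2025) takes $I=\Theta(\sqrt n/\epsilon)$ and $T=\Theta(\epsilon^{-2})$, and asserts that this average is $O(\epsilon^2)$. For $\log(1/\epsilon)\ll n\ll\epsilon^{-2}$ it is $\Omega(\epsilon/\sqrt n)$, which is of larger order.

## 5 CONCLUSION

For long prompts, generic starts and runs that stay in $\mathcal R$, the rate $\sqrt n/\epsilon^3$ is optimal among score-weighting methods in the range of Theorem 1, and ZO-PoG attains it. The lower bound does not apply to all black-box algorithms. It leaves out the uniform start, momentum, preconditioning, and weights that depend on the current tokens, such as importance weights. Any improvement in this range must go outside one of the theorem's conditions.

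# APPENDIX

# A CONVERGENCE RATE ANALYSIS

## A.1 AUXILIARY LEMMAS

Write $\omega_i=(\gamma_i,t_i)$ for the randomness at position $i$, and $D_i$ for differentiation in $\alpha_i$. Theorem 1 uses only Lemma 1.

**Lemma 1.** *Let the samples $(\omega_{ki})_{i\le n}$, $k\le I$, be independent, each with density at most $3$ with respect to a product law. If changing $\omega_{ki}$ changes a real function $Z$ by at most $c_{ki}$, then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\exp(C\theta^2\sum_{k,i}c_{ki}^2)$ for all real $\theta$.*

*Proof.* Let $I=1$. Under the product law, McDiarmid's inequality bounds the probability of a deviation $x$ from the mean by $2\exp(-2x^2/\sum_ic_{1i}^2)$. The density multiplies this bound by at most $3$. So $Z$ is sub-Gaussian about a constant, and hence about its own mean, with variance proxy $C\sum_ic_{1i}^2$. For general $I$, apply this to each increment of the Doob martingale that reveals one sample at a time. ∎

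**Lemma 2.** *Let $G(\alpha)=\mathbb E_\alpha\varphi(\mathbf t)$, where $\varphi$ takes values in a Euclidean space and $\|\varphi\|\le C$.*

*(a) $\|D^kG\|\le C$ for $k\le5$.*

*(b) If $\varphi$ is real-valued, then $\|D_i^2G\|\le C\|D_iG\|$ for every $i$.*

*Proof.* (a) Let $\varphi=\sum_{A\subseteq[n]}\varphi_A$ be the orthogonal Hoeffding decomposition in $\omega_1,\dots,\omega_n$. A partial derivative involving exactly the positions in $A$ equals $\mathbb E[\varphi\prod_{i\in A}q_i]$. Here each $q_i$ is a derivative of $p_{t_i}$ divided by $p_{t_i}$, so it is a bounded, centered function of $\omega_i$. The product is orthogonal to every component except $\varphi_A$, so the derivative has norm at most $C\|\varphi_A\|_{L^2}$. Each $A$ arises from at most $(kN)^k$ derivatives, and $\sum_A\|\varphi_A\|_{L^2}^2\le C$.

(b) Fix the other positions, let $e_j=\mathbb E[\varphi\mid t_i=j]$, and use the coordinates $\lambda(\alpha_i)/\tau$. The gradient is
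$$g_j=\sum_l\kappa_{jl}(e_j-e_l),\qquad \kappa_{jl}=\mathbb E\,p_jp_l .$$
Each first derivative of $\kappa_{jl}$ is at most $2\kappa_{jl}$ in absolute value. If $e_j>e_l$, sum $g_{j'}$ over $\{j':e_{j'}\ge e_j\}$. Terms within this set cancel and the others are nonnegative, so $\kappa_{jl}(e_j-e_l)\le\|g\|_1$. Hence every Hessian entry is at most $2N\|g\|_1$ in absolute value. The chain rule completes the proof, because $c\le\lambda'\le C$ and $|\lambda''|\le C$. ∎

Call a map $G$ *regular* if $\|D^kG\|\le C$ for $1\le k\le4$. The maps in Lemma 2 and their gradients are regular.

**Lemma 3.** *Let $G$ be regular, let $\mathbf s$ be a score sampled at any parameter, and let $y\in[-1,1]$ depend arbitrarily on the sample. For fixed $x$ and $0<h\le1/\sqrt n$, the remainder $R=G(x-hy\mathbf s)-G(x)+hy\,DG(x)\mathbf s$ satisfies*
$$\|R\|_{L^2}\le Ch^2\Big(1+hn+\sqrt n\,\big(\textstyle\sum_i\|D_i^2G(x)\|^2\big)^{1/2}\Big).$$

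*Proof.* Let $H=D^2G$. Taylor's formula gives a bound that does not involve $y$:
$$\|R\|\le h^2\int_{-1}^1\big\|H(x+\theta h\mathbf s)[\mathbf s,\mathbf s]\big\|\,d\theta .$$
Fix $\theta$, and put $H_\theta=H(x+\theta h\mathbf s)$ and $\bar H=\mathbb EH_\theta$. Resampling $s_i$ changes $H_\theta$ by at most $Ch\|D_iH(x+\theta h\mathbf s)\|+Ch^2$. The Efron–Stein inequality gives
$$\mathbb E\|H_\theta-\bar H\|^2\le C(h^2+nh^4)\le Ch^2 .$$
Since $\|\mathbf s\|^2\le Cn$, replacing $H_\theta[\mathbf s,\mathbf s]$ by $\bar H[\mathbf s,\mathbf s]$ costs at most $Chn$ in $L^2$.

The terms $\bar H_{ij}[s_i,s_j]$ with $i<j$ are orthogonal, so their sum has $L^2$ norm at most $C\|\bar H\|\le C$. The diagonal terms sum to at most $C\sqrt n(\sum_i\|\bar H_{ii}\|^2)^{1/2}$ in norm. The claim follows from $\|\bar H-H(x)\|\le Ch\sqrt n$. ∎

**Lemma 4.** *Let $f,\tilde f$ take values in $[0,1]$, and put $F=\mathbb E_\alpha f$, $g=\nabla F(\alpha)$ and $\tilde g=\nabla\mathbb E_\alpha\tilde f$. Let $\alpha^+=\alpha-\eta\hat g$, where $\hat g$ uses $I\ge\max(2,\sqrt n)$ samples of $\tilde f$. Put $\delta^2=1/I+n/I^2$. For $\eta$ below a small constant:*

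*(a) every regular $G$ satisfies $\|G(\alpha^+)-G(\alpha)\|_{L^2}\le C\eta(\|\tilde g\|+\delta)$;*

*(b) $\mathbb EF(\alpha^+)\le F(\alpha)-\frac\eta4(\|g\|^2+\|\tilde g\|^2)+C\eta(\|g-\tilde g\|^2+\delta^2)$.*

*Proof.* The whole step can have length $\eta\sqrt{n/I}\gg1$, so we expand it one sample at a time. Let $\eta\le\frac12$ and $h=\eta/(I-1)$. Then $\eta\le hI\le2\eta$, $h\le\delta^2$ and $h\sqrt n\le\min(1,2\eta\delta)$. Put
$$\tilde y_k=y_k-\mathbb Ey_k,\qquad \beta_k=\alpha-h\sum_{l\le k}\tilde y_l\mathbf s_l .$$
Sample $k$ is independent of $\beta_{k-1}$, and $\mathbb E\tilde y_k\mathbf s_k=\tilde g$. Moreover, $\alpha^+-\beta_I=h(\frac1I\sum_k\tilde y_k)(\sum_k\mathbf s_k)$. The two bracketed factors have fourth moments at most $C/I^2$ and $Cn^2I^2$. Therefore
$$\|\alpha^+-\beta_I\|_{L^2}\le Ch\sqrt n\le C\eta\delta.\tag{3}$$

(a) Expand each $G(\beta_l)-G(\beta_{l-1})$ by Lemma 3. The conditional means of the linear terms sum to at most $ChI\|\tilde g\|$ in norm. Their centered parts form a martingale with $L^2$ norm at most $Ch\sqrt I$, because $\mathbb E\|DG(x)\mathbf s\|^2\le C\|DG(x)\|^2$. The remainders contribute at most $CIh^2\sqrt n$. Thus, for all $k\le I$,
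$$\|G(\beta_k)-G(\alpha)\|_{L^2}\le\Lambda:=C\eta(\|\tilde g\|+\delta).\tag{4}$$
Together with (3), this proves (a).

(b) Apply Lemmas 3 and 2(b) to $F$, and (4) to $\nabla F$:
$$\mathbb E[F(\beta_k)-F(\beta_{k-1})]\le-h\langle g,\tilde g\rangle+h\Lambda\|\tilde g\|+Ch^2\big(1+hn+\sqrt n(\|g\|+\Lambda)\big).$$
By (3) and smoothness, passing from $\beta_I$ to $\alpha^+$ adds at most $C\eta\delta(\|g\|+\Lambda+\delta)$. Summing gives
$$\mathbb EF(\alpha^+)-F(\alpha)\le hI\big[-\langle g,\tilde g\rangle+\Lambda\|\tilde g\|+C\delta(\|g\|+\Lambda+\delta)\big].$$
For small $\eta$, the last two terms in brackets total at most $\frac14(\|g\|^2+\|\tilde g\|^2)+C\delta^2$. Now use $2\langle g,\tilde g\rangle=\|g\|^2+\|\tilde g\|^2-\|g-\tilde g\|^2$. ∎

## A.2 PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* The estimator is the U-statistic with kernel $\frac12(y-y')(\mathbf s-\mathbf s')$, whose mean is the gradient. For a U-statistic of order two, the variance lies between $4\sigma_1^2/I$ and $2\sigma_2^2/I$ (Hoeffding, 1948). Here $\sigma_2^2$ is the variance of the kernel, and $\sigma_1^2$ is the variance of its conditional mean given one sample. The kernel has norm at most $C\Delta\sqrt n$. Its conditional mean is $\frac12(y-\mathbb Ey)\mathbf s$ plus a constant. ∎

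*Proof of Proposition 2.* It suffices to treat $\lambda=\log$ on all of $(0,\infty)^N$. As a function of $\log a$, the vector $p$ is holomorphic and bounded, uniformly in $\gamma$, where all imaginary parts are smaller than $\tau$ in absolute value. So $\psi$ is real-analytic, and we need only show $\psi\not\equiv0$.

Take $a=(a_1,1,\dots,1)$ with $a_1\downarrow0$. The token has the law of $\arg\max_j(\log a_j+\gamma_j+\tau\gamma_j')$ for an independent Gumbel vector $\gamma'$. Conditioning on $\gamma'$ gives
$$\pi=\mathbb E\frac{a_1Z}{a_1Z+Z'},\qquad Z=e^{\tau\gamma_1'},\quad Z'=\sum_{j\ge2}e^{\tau\gamma_j'} .$$
Hence $\pi\to0$, while $\partial_1\pi\ge c$ and $\partial_{11}\pi\le-c$ for $a_1\le1$.

Since $s_j=(\mathbf 1\{t=j\}-p_j)/(\tau a_j)$, we have $\Sigma_{11}=\partial_1\pi/(\tau a_1)\to\infty$. For $j\ge2$, we also have $|\Sigma_{1j}|\le a_1\Sigma_{11}$ and $a_1|\partial_{1j}\pi|\le C\pi$. The terms of $\psi$ with both indices at least $2$ are bounded. Thus $2\psi\le\Sigma_{11}(-c+C\pi)+C\to-\infty$. ∎

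## A.3 PROOF OF THEOREM 1

Use construction (2), and write $\Phi(\alpha)=\mathbb E_\alpha\phi$, $U(\alpha)=\mathbb E_\alpha u$ and $\bar\chi_j(\alpha)=\mathbb E_\alpha\chi_j(u)$.

**Step 1: A certificate for a large gradient.** For $i\in A_j$, we have $D_i\Phi=\bar\chi_j\nabla\pi(\alpha_i)/(2b)$. Suppose that
$$\bar\chi_j(\alpha)\ge\tfrac15\qquad\text{and}\qquad\sum_{i\in A_j}\|\alpha_i-\alpha_i^0\|_1\le2b.\tag{5}$$
Then at least half of the positions in $A_j$ are within distance $4$ of their start, and there $\partial_1\pi\ge c$. Hence $\|\nabla\Phi(\alpha)\|\ge c_1/\sqrt b$ for a constant $c_1$. Set $b=\lfloor c_1^2/(4\epsilon^2)\rfloor$, so that (5) implies $\|\nabla\Phi\|\ge2\epsilon$.

We will choose small constants $v_0\le1$, $\rho\le\frac14$ and $c_3\le1$, in that order. By the choice of $c$ and $C$ in the theorem, we may then assume that $n$ and $b$ are as large as needed, that $m\ge4b$, and that $n\le e^{b/2}$. Put
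$$Q=c_3\sqrt m\,b^{3/2}\le n^2 .$$
This has order $\sqrt n/\epsilon^3$. Call $\alpha^R$ *admissible* if it is produced within $Q$ queries and $\alpha^0,\dots,\alpha^R\in\mathcal R$.

Hoeffding's inequality gives $\Pr(|u-U|\ge1)\le2e^{-2b}$, and therefore
$$\sum_{j:\,|U(\alpha)-j|\ge2}\bar\chi_j(\alpha)\le2e^{-2b}.\tag{6}$$
At most four indices remain. So every $\alpha$ has an index $j$ with $|U(\alpha)-j|<2$ and $\bar\chi_j(\alpha)\ge\frac15$.

**Step 2: Conditioning on the losses.** Until Step 6, consider the *ideal process*, in which each query returns a fresh $\mathrm{Bernoulli}(\phi(\mathbf t))$ bit. Let $\mathcal G_r$ contain the private randomness, all rounds before $r$, and the losses of round $r$.

Given $\mathcal G_r$, the weights $w_r$ are fixed and the samples of round $r$ are independent. Relative to its original product law, each sample has density $\phi/\Phi$ or $(1-\phi)/(1-\Phi)$. These are at most $3$, so Lemma 1 applies.

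The marginal density at position $i$ has mean one, and its oscillation is at most four times that of $\mathbb E[\phi\mid t_i]$. Since $\phi$ is $\frac12$-Lipschitz in $u$, this density differs from $1$ by at most
$$\kappa_i=\frac2{\sqrt{mb}}\quad(i\in K),\qquad\kappa_i=\frac{2\bar\chi_j(\alpha^r)}b\quad(i\in A_j).$$
The idle positions keep their product law.

Write $v_r=\|w_r\|^2$, $V_R=\sum_{r<R}v_r$ and $X_{ri}=\alpha_i^{r+1}-\alpha_i^r$. Let $\nu_{ri}=\mathbb E[X_{ri}\mid\mathcal G_r]$. Given $\mathcal G_r$, the increment $X_{ri}$ is a weighted sum of independent bounded vectors, so
$$\|\nu_{ri}\|_1\le C\kappa_i\|w_r\|_1,\qquad\operatorname{Cov}X_{ri}=v_r\big(\Sigma(\alpha_i^r)+O(\kappa_i)\big),\qquad\mathbb E\|X_{ri}-\nu_{ri}\|^4\le Cv_r^2.\tag{7}$$

**Step 3: Staying in $\mathcal R$ limits the weights.** We show that, with probability at least $0.99$, every admissible $\alpha^R$ has $V_R\le v_0$.

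Call round $r$ *live* if $\alpha^r$ is admissible, $V_r\le v_0$, and the round ends within $Q$ queries. This event is $\mathcal G_r$-measurable. In $\mathcal R$, at most $n/16$ positions are more than $1$ from their start, so $\sum_{i\in W}\operatorname{tr}\Sigma(\alpha_i)\ge c_2n$. The constant $c_2$ does not depend on $v_0$ or $\rho$.

Let $Y_r=\sum_{i\in W}\|\alpha_i^r-\alpha_i^0\|^2$. In a live round,
$$Y_{r+1}-Y_r\ge c_2nv_r+Z_r,\qquad Z_r:=Y_{r+1}-\mathbb E[Y_{r+1}\mid\mathcal G_r].$$
Independence of the idle positions gives
$$\mathbb E[Z_r^2\mid\mathcal G_r]\le C(Y_rv_r+nv_r^2)\le Cn(v_r+v_r^2).$$
The martingale $\sum Z_r/\max(1,v_r)$ over live rounds thus has variance at most $Cn\,\mathbb E\sum\min(1,v_r)\le Cn(v_0+1)$. By Doob's inequality, with probability at least $0.99$ its absolute value never exceeds $C\sqrt n$.

On this event, suppose $\alpha^R$ is the first admissible iterate with $V_R>v_0$. All earlier rounds are live, and only the last can have $v_r>1$. Hence $|\sum_{r<R}Z_r|\le C\sqrt n\max(1,V_R)$, and for large $n$,
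$$Y_R\ge(c_2n-C\sqrt n/v_0)V_R>c_2nv_0/2 .$$
This contradicts $\alpha^R\in\mathcal R$ once $\rho^2\le c_2v_0/2$.

**Step 4: The clock advances.** In this step, consider only live rounds with $V_{r+1}\le v_0$. This condition is also $\mathcal G_r$-measurable. For $i\in K$, first remove the mean $\nu_{ri}$ using the Lipschitz bound on $\pi$, and then expand to second order. By (7),
$$\mathbb E[\pi(\alpha_i^{r+1})\mid\mathcal G_r]-\pi(\alpha_i^r)=v_r\psi(\alpha_i^r)+O\big(\kappa_i\|w_r\|_1+\kappa_iv_r+v_r^{3/2}\big).$$
Since $\psi$ is Lipschitz and $\alpha^r\in\mathcal R$,
$$\sum_{i\in K}\operatorname{sign}(\psi(\alpha_i^0))\,\psi(\alpha_i^r)\ge m(\psi_0-C\rho).$$
For small $v_0$ and $\rho$ and large $n$, summing over $K$ yields
$$\mathbb E[U(\alpha^{r+1})\mid\mathcal G_r]-U(\alpha^r)\ge\frac{\psi_0}2\sqrt{\frac mb}\,v_r-\frac Cb\|w_r\|_1.\tag{8}$$

We next bound two kinds of martingales over these rounds.

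- The first sums $U(\alpha^{r+1})-\mathbb E[U(\alpha^{r+1})\mid\mathcal G_r]$. The squared constants $c_{ki}^2$ of Lemma 1 total at most $Cv_0/b$ over all rounds.
- The second sums $\sum_{i\in A_j}\langle\sigma_i,X_{ri}-\nu_{ri}\rangle$, for a fixed block $j$ and fixed signs $\sigma\in\{\pm1\}^{Nb}$. Its squared constants total at most $Cbv_0$.

Apply Lemma 1 and the maximal inequality for exponential supermartingales. The first martingale ever exceeds $1$ in absolute value with probability at most $2e^{-b/(Cv_0)}$. Each martingale of the second kind ever exceeds $b$ with probability at most $e^{-b/(Cv_0)}$, and there are at most $n2^{Nb}$ of them. Since $n\le e^{b/2}$, for small $v_0$ these probabilities total at most $e^{-b}$.

**Step 5: The selected block is not saturated.** Work on the good events of Steps 3 and 4. Let $\alpha^R$ be admissible, and choose $j$ with $|U(\alpha^R)-j|<2$ and $\bar\chi_j(\alpha^R)\ge\frac15$. Let $r_0\le R$ be the first index with $|U(\alpha^{r_0})-j|<2$, and put
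$$M=\frac1b\sum_{r_0\le r<R}\|w_r\|_1 .$$
There are at most $Q$ weights, so Cauchy–Schwarz gives $\sum_{r_0\le r<R}v_r\ge b^2M^2/Q$. Summing (8) and including the martingale,
$$4\ge U(\alpha^R)-U(\alpha^{r_0})\ge\frac{\psi_0}{2c_3}M^2-CM-2 .$$
Thus $M\le C\sqrt{c_3}$.

Maximizing over $\sigma$ in Step 4 bounds the centered displacement of block $j$ by $b$ in $\ell_1$. For the conditional means, use (7), together with (6) in the rounds before $r_0$. Since $\sum_{r<R}\|w_r\|_1\le\sqrt{Qv_0}\le n$, we obtain
$$\sum_{i\in A_j}\|\alpha_i^R-\alpha_i^0\|_1\le b+Ce^{-2b}n+CbM\le2b$$
for small $c_3$. So (5) holds, and $\|\nabla\Phi\|\ge2\epsilon$ at every admissible iterate.

**Step 6: Fixing the loss.** Draw $f$ as in Section 3.3. Realize the ideal process by returning $f(\mathbf t)$ at the first query of $\mathbf t$ and a fresh bit at any repetition. Stop when the process leaves $\mathcal R$ or would exceed $Q$ queries.

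In $\mathcal R$, most positions lie in a fixed compact set, so every prompt has probability $P_\alpha(\mathbf t)\le e^{-cn}$. A repetition therefore has probability at most $Q^2e^{-cn}$. Without repetitions, the ideal process is the true run on $f$.

It remains to compare gradients. We have
$$\nabla F-\nabla\Phi=\sum_{\mathbf t}(f-\phi)(\mathbf t)\,\nabla P_\alpha(\mathbf t),\qquad\|\nabla P_\alpha(\mathbf t)\|\le C\sqrt n\,P_\alpha(\mathbf t).$$
Given the stopped ideal run, the unqueried values of $f-\phi$ are independent and centered. At each admissible iterate, the conditional second moment of $\nabla F-\nabla\Phi$ is thus at most $Cn(Q^2e^{-2cn}+e^{-cn})$.

Apply Markov's inequality to the at most $Q+1$ admissible iterates, using $\epsilon^{-2}\le n$. With probability at least $1-Cn^8e^{-cn}$, all of them satisfy $\|\nabla F-\nabla\Phi\|<\epsilon$. The total failure probability in Steps 3, 4 and 6 is below $0.1$. Averaging over $f$ gives a fixed loss with the required property. ∎

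## A.4 PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* Assumption 1 implies $\|\nabla_{\mathbf z}\ell_x\|^2\le2$, and Lemma 2 bounds the gradient in $\alpha$. The claim is therefore trivial if $I_1<\sqrt n$. Assume $I_1\ge\sqrt n$, and put $\delta^2=1/I_1+n/I_1^2$.

Fix a round and let $\mathcal L_S=\mathbb E_\alpha\ell_S$. Let $g$ and $\tilde g$ be the $\alpha$-gradients of $\mathcal L$ and $\mathcal L_S$ at $(\alpha^r,\mathbf z^r)$. Lemma 2 applies to each example, so $\mathbb E\|g-\tilde g\|^2\le C/B$. Lemma 4(b), applied given $S$, yields
$$\mathbb E\big[\mathcal L(\alpha^{r+1},\mathbf z^r)-\mathcal L(\alpha^r,\mathbf z^r)\big]\le-\tfrac\eta4\mathbb E\big(\|g\|^2+\|\tilde g\|^2\big)+C\eta\big(\delta^2+1/B\big).\tag{9}$$
For the discrete problem $\tilde g=g$, so the term $1/B$ is absent, and summing (9) finishes the proof.

Each sample in $\hat g_z$ differs from $\langle\nabla_{\mathbf z}\ell_S,\xi\rangle\xi$ by at most $\mu\|\xi\|^3/2$. Hence
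$$\mathbb E\|\hat g_z-\nabla_{\mathbf z}\mathcal L_S(\alpha^{r+1},\mathbf z^r)\|^2\le C(d/I_2+\mu^2d^3).$$
Both steps use the same mini-batch, so $\alpha^{r+1}$ depends on $S$. To handle this, let $\Psi(\alpha)=\nabla_{\mathbf z}(\mathcal L_S-\mathcal L)(\alpha,\mathbf z^r)$. This map is regular, and $\mathbb E\|\Psi(\alpha^r)\|^2\le2/B$. Lemma 4(a) gives
$$\mathbb E\|\Psi(\alpha^{r+1})\|^2\le C\big(1/B+\eta^2\mathbb E\|\tilde g\|^2+\delta^2\big).$$
With $g_z=\nabla_{\mathbf z}\mathcal L(\alpha^{r+1},\mathbf z^r)$ and $\eta\le1$, smoothness gives
$$\mathcal L(\alpha^{r+1},\mathbf z^{r+1})-\mathcal L(\alpha^{r+1},\mathbf z^r)\le-\tfrac\eta2\|g_z\|^2+\tfrac\eta2\|\hat g_z-g_z\|^2 .$$
Bound the last term by the two preceding estimates and add (9). For small $\eta_0$, the term $C\eta^3\mathbb E\|\tilde g\|^2$ is absorbed by the descent in (9). Sum over $r$ and use $0\le\mathcal L\le1$. ∎

*Proof of Corollary 1.* Take $\eta=\eta_0$, $T=\lceil C_0\epsilon^{-2}\rceil$ and $I_1=\lceil C_0\sqrt n/\epsilon\rceil$. For a large constant $C_0$, Theorem 2 bounds the average squared gradient by $\epsilon^2/20$. Split the displacement into gradient steps and a martingale. Proposition 1 and Doob's inequality give
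$$\mathbb E\max_{r\le T}\|\alpha^r-\alpha^0\|^2\le C\big(T^2\epsilon^2+Tn/I_1\big)\le C\big(\epsilon^{-2}+\sqrt n/\epsilon\big).$$
This is at most $\rho^2n/20$ when $n\epsilon^2$ is large enough. Apply Markov's inequality to both bounds. ∎

## A.5 PROOF OF THEOREM 3

Let $E_r$ be the event that $\alpha^0,\dots,\alpha^r$ all lie within $\sqrt n/4$ of $\alpha^0$, and put
$$\Gamma=\sum_{r<T}\mathbb E[\mathbf 1_{E_r}\sin^2z^r],\qquad\bar\zeta(\alpha)=\mathbb E_\alpha\zeta=\prod_i\big(1-2\pi(\alpha_i)\big).$$
One step moves each position by at most $C$. So on $E_r$, at least $15n/16$ positions of both $\alpha^r$ and $\alpha^{r+1}$ lie in a fixed compact set. At both points,
$$|\bar\zeta|+\|\nabla\bar\zeta\|\le C\sqrt n\,e^{-cn}\le I^{-4}.$$
Since $\nabla_z\mathcal L=\frac14(\sin z+\bar\zeta\cos z)$, the sum over $r$ in the theorem is at least $\Gamma/32-TI^{-8}$. It suffices to show $\Gamma\ge cT/I$.

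**Case 1: $\Pr(E_T)\le\frac12$.** The losses in the discrete step of round $r$ lie in an interval of length $|\sin z^r|/2$. By Proposition 1, on $E_r$ the conditional expected increase of $\|\alpha-\alpha^0\|^2$ is at most $Cn(I^{-4}+I^{-1}\sin^2z^r)$. Summing up to the first exit gives
$$n/32\le Cn(TI^{-4}+\Gamma/I).$$
As $T\le I^2$ and $I\ge C$, we obtain $\Gamma\ge cI\ge cT/I$.

**Case 2: $\Pr(E_T)>\frac12$.** Condition on everything before the continuous step of round $r$, and suppose $E_{r+1}$ holds. Then $\hat g_z$ averages $I$ independent copies of
$$Y=\tfrac14(\sin z^r+\zeta\cos z^r)\,\frac{\xi\sin(\mu\xi)}\mu .$$
The last factor has variance bounded away from zero and a bounded third absolute moment, uniformly in $\mu\in(0,1]$. Also $\mathbb E(\sin z^r+\zeta\cos z^r)^2=1+\bar\zeta\sin2z^r\ge\frac12$. Hence $\operatorname{Var}Y\ge c$ and $\mathbb E|Y|^3\le C$.

For $I\ge C$, Taylor expansion gives $|\mathbb Ee^{2\mathrm i\eta_zY/I}|\le1-c/I^2$. Since $2\sin^2z=1-\cos2z$,
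$$\mathbb E\sin^2z^{r+1}\ge\tfrac12\big(1-(1-c/I^2)^I\big)\ge c/I .$$
Summing over $r\le T-2$ gives $\Gamma\ge cT/I$.

For the original algorithm, the same derivative bounds hold above the floor, with constants depending on it. Truncation projects onto a convex set containing $\alpha^0$, so it cannot increase $\|\alpha-\alpha^0\|$. The proof is otherwise unchanged. ∎
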